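\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\HVP}{\textsc{HVP}}

\title{Haplotyping without method selection:\\
an algorithm for founder mosaics and a barrier for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that reconstruct haplotypes from the genotypes of unrelated
individuals often disagree, and there is usually no ground truth by
which to choose among them. We ask whether a single method, given
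genotypes only, can be guaranteed to be about as accurate as the best
one. We assume random mating and complete genotypes throughout.

The answer is yes in the Li--Stephens model with $K$ hidden founders,
provided that the ratio of mutation to recombination is bounded by a
constant. We learn the haplotype distribution on $m$ markers to total
variation $\eps$ in time and sample size polynomial in $K$, $m$ and
$1/\eps$. The founders, their frequencies, the recombination map and
the common mutation rate are all unknown, and the founders need not be
separated. The resulting haplotyper has expected switch error within
$\eps$ of that of the optimal method that knows the population. For
general hidden Markov models the answer is no. With 16 states, even when
one of two given haplotypers has a small switch error rate, exponentially
many genotypes can be needed to come close to it.
\end{abstract}

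\section{Introduction}

Gene mapping studies look for stretches of chromosome that are shared by
people with a disease. Such a stretch is described by its
\emph{haplotype}, the list of alleles that it carries at a sequence of
markers. A person has two copies of the chromosome, and a
\emph{genotype} measurement reports the two alleles at each marker
without assigning them to the copies. When no relatives are available,
the assignment has to be inferred from the genotypes of unrelated
individuals. A method for doing so is called a \emph{haplotyper}.

K\"a\"ari\"ainen, Landwehr, Lappalainen and Mielik\"ainen~\cite{KLLM07}
drew attention to the resulting \emph{method selection} problem. The most
accurate haplotyper changes from one dataset to the next, and without
known haplotypes it cannot be identified by ordinary cross-validation.
They proposed to take a consensus of several reconstructions, and found
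in experiments that the consensus is typically about as accurate as the
best of its inputs. Their theorems concern the computation of the
consensus. They leave open the question that motivates it: can a
haplotyper that sees only genotypes be \emph{guaranteed} to do about as
well as the best of the others?

In this paper we answer the question for two standard models of a
randomly mating population. In the first, the copying model of Li and
Stephens~\cite{LS03} with hidden founders, each haplotype is a mutated
mosaic of $K$ unknown sequences. Suppose that the mutation rate is the
same at all markers and at most a constant $\lambda$ times the
recombination rate, in the averaged sense of Definition~\ref{d:ratio}.
We learn such a population from genotypes in polynomial time
(Theorem~\ref{t:learn}). The voting rule of~\cite{KLLM07}, applied to
reconstructions drawn from the learned model, then comes within $\eps$
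expected switch errors of \emph{every} haplotyper, including those that
know the population (Theorem~\ref{t:vote}). Under an analogous condition,
quasi-polynomial time suffices for more general copying models, such as
those with unknown marker-specific mutation rates
(Theorem~\ref{t:general}).

The second model is the unrestricted hidden Markov model. Here we show
that no selection or combination method has such a guarantee with
subexponentially many genotypes, even with 16 states and two baseline
haplotypers (Theorem~\ref{t:lower}). All the results are theoretical. The
polynomials have high degree, and we make no claim about practical
running times.

\section{Population-based haplotyping}

There are $m\ge2$ biallelic markers. A \emph{population} is a
distribution $P$ on $\{0,1\}^m$. An individual is a pair
$h=\{h^1,h^2\}$ of independent draws from $P$, and its genotype $g$
consists of the unordered pairs $\{h^1[j],h^2[j]\}$, $j=1,\ldots,m$. A
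\emph{reconstruction} of $g$ is any haplotype pair with genotype $g$. A
haplotyper, which may be randomized, receives the genotypes of $n$
independent individuals and returns a reconstruction of each.

We use the distances of~\cite{KLLM07} between reconstructions of one
genotype. The \emph{switch distance} $d_S$ counts the pairs of
consecutive heterozygous markers whose relative phase differs. The
\emph{Hamming distance} $d_H$ counts differing alleles under the better
of the two ways of matching the haplotypes. The \emph{$k$-Hamming
distance} $d_{k-H}$ is the sum of $d_H$ over all windows of $k$
consecutive heterozygous markers, or $d_H$ itself if there is no such
window. All three satisfy the triangle inequality and are at most $m^2$.

For a distance $d$, let $\err_d(A,P)$ be the expected distance between
the output of the haplotyper $A$ and the true pair, averaged over the $n$
individuals. Let
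\[
\opt_d(P)=\E\,\min_{\hat h}\,\E\bigl[d(\hat h,h)\mid g\bigr],
\]
where $\hat h$ ranges over the reconstructions of $g$. Individuals are
independent, so $\err_d(A,P)\ge\opt_d(P)$ for every $A$, even if $A$
knows $P$. A haplotyper that approaches $\opt_d(P)$ therefore makes
method selection unnecessary.

Many haplotypers describe chromosomes as mosaics. \textsc{Phase}~\cite{SS05}
builds on the Li--Stephens model, in which the pieces are copied from
other haplotypes of the sample. The methods fast\textsc{Phase}~\cite{SS06}
and HIT~\cite{RKMU05} use hidden Markov models (HMMs) whose states stand
for unobserved founders, and fit them by local optimization. As in those
works, the transition and emission probabilities of an HMM may depend on
the marker. \textsc{HaploRec}~\cite{EGT06} includes a model that
concatenates frequent fragments. Ukkonen~\cite{Ukk02} posed the recovery
of founders as a combinatorial problem, and minimizing the number of
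crossovers in it is NP-hard~\cite{RU07}.

\section{Learning founder mosaics}

The founders of a population are not identifiable in general. They may
agree over long stretches, and some may be arbitrarily rare. We therefore
learn the distribution of the haplotypes rather than its parameters.

We know of no earlier polynomial-time algorithm for this task, even when
the input consists of haplotypes. Spectral algorithms for
HMMs~\cite{MR06,HKZ12} need lower bounds on determinants or singular
values, which the founders need not satisfy. The algorithms
of~\cite{MKKZ23,LM25} relax or remove these assumptions, but must be able
to query conditional distributions. Without recombination the task
becomes noisy population recovery~\cite{DRWY12}. De, Saks and
Tang~\cite{DST16} solve that problem in polynomial time for every fixed
known noise rate below $1/2$, and Lovett and Zhang~\cite{LZ17} study
unknown rates. In that special case they tolerate much more mutation than
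we do.

Our algorithm uses several known ideas. Homozygous stretches reveal
haplotypes, as in Clark's method~\cite{Cla90}. The output is a
concatenation of frequent fragments, as in \textsc{HaploRec}. It is
checked on strings of the form prefix--letter--suffix, as in the learning
of automata~\cite{Ang87,BBB00}. The difficulty is that a long window
typically shows a haplotype of very small probability, which a polynomial
sample cannot estimate. The main new step, Proposition~\ref{p:tests},
cancels the contribution of all mosaics with many pieces. It shows that
strings made of two frequent fragments and one further allele control the
total variation error on the whole chromosome.

\subsection{Problem definitions}

Boundary $t\in\{0,\ldots,m\}$ lies between markers $t$ and $t+1$. An
\emph{interval} is a set $I=(i,j]=\{i+1,\ldots,j\}$ with $i<j$. A
\emph{fragment} on $I$ is an element $x\in\{0,1\}^I$. It starts at $i$,
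ends at $j$, and has length $|x|=j-i$. Fragments, including prefixes, are
nonempty unless we say otherwise. We write $yz$ for the concatenation of
adjacent fragments, and $P(x)$ for the probability that a draw from $P$
carries $x$. The marginal of $P$ on $(i,m]$ is denoted by $P_i$.

\begin{definition}[Founder mosaic]
Let $\Pi$ be a distribution on $\{0,1\}^m$, let
$\rho_1,\ldots,\rho_{m-1}\in[0,1]$, and let $\mu\in[0,1/4]$. The
population $\cM(\Pi,\rho,\mu)$ generates a haplotype as follows.
\begin{enumerate}
\item Cut at each boundary $0<t<m$ independently with probability $\rho_t$.
\item Copy each resulting piece from its own independent draw from $\Pi$.
\item Flip each allele independently with probability $\mu$.
\end{enumerate}
The elements of the support of $\Pi$ are the \emph{founders}.
\end{definition}

We put $\rho_m=1$, and write $\kappa(I)=\prod_{i<t<j}(1-\rho_t)$ for the
probability that $I=(i,j]$ has no cut inside it.

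\begin{definition}[Mutation ratio]\label{d:ratio}
A founder mosaic has \emph{mutation ratio at most $\lambda$} if
\[
\mu|I|\le\lambda\ln\frac{em}{\kappa(I)}
\qquad\text{for every interval $I$ with $\kappa(I)>0$.}
\]
\end{definition}

The condition holds if $\mu\le\lambda\rho_t$ for all $t$. It also permits
regions without any recombination, as long as a haplotype is expected to
have only logarithmically many mutations in them. If $\mu=0$, it holds
with $\lambda=0$ for every recombination map.

\begin{problem}[Mosaic learning]\label{pr:learn}
Let $P$ be an unknown founder mosaic with at most $K$ founders and
mutation ratio at most $\lambda$. Given $K$, $\lambda$, a rational
$\eps\in(0,1)$ and $n$ genotypes from $P$, find an HMM $Q$ such that
$\|P-Q\|_1\le\eps$ with probability at least $1-\eps$.
\end{problem}

Apart from mutation, our output will have the following form.

\begin{definition}[Segmentation model]
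For $i=0,\ldots,m-1$, let $V_i$ be a distribution on fragments that start
at $i$. The \emph{segmentation model} $(V_i)$ generates a haplotype from
left to right. Whenever the string built so far ends at $i<m$, it appends
a fresh draw from $V_i$.
\end{definition}

Let $V$ be a distribution on fragments that start at $i$. Define a
distribution $P_V$ on $\{0,1\}^{(i,m]}$ by drawing $y$ from $V$ and, if
$y$ ends at $t<m$, appending an independent draw from $P_t$. The next
proposition lets us choose each $V_i$ separately.

\begin{proposition}\label{p:hybrid}
Let $P$ be any population, and let $Q$ be the distribution of the
segmentation model $(V_i)$. Then
$\|P-Q\|_1\le\sum_{i=0}^{m-1}\|P_i-P_{V_i}\|_1$.
\end{proposition}
\begin{proof}
Let $e_i$ be the $\ell_1$ distance between $P_i$ and the output of the
segmentation model started at $i$, and let $e_m=0$. That output and
$P_{V_i}$ draw their first fragment in the same way. If the fragment ends
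at $t$, their continuations are at distance $e_t$. Hence
$e_i\le\|P_i-P_{V_i}\|_1+\max_{t>i}e_t$, and the claim follows by
downward induction.
\end{proof}

\subsection{Test fragments}

Throughout this subsection, $P=\cM(\Pi,\rho,\mu)$. The distance
$\|P_i-P_V\|_1$ is a sum of exponentially many terms. We bound it by a
sum over a small set of fragments.

\paragraph{Recombination.}
For real functions $A$ and $B$ on fragments, define
\[
(AB)(x)=\sum_{x=yz}A(y)B(z),\qquad
(A\circ B)(x)=\sum_{x=yz}A(y)\rho(y)B(z).
\]
The sums are over the splits of $x$ into two nonempty parts, and
$\rho(y)=\rho_t$ when $y$ ends at $t$. Expanding over splits into three
parts gives $(A\circ B)\circ C=A\circ(B\circ C)$ and
$(AB)\circ C=A(B\circ C)$. Let $W(x)$ be the probability that a haplotype
carries $x$ and has no cut inside the interval of $x$.

\begin{proposition}\label{p:renewal}
As functions on fragments, $P=W+W\circ P=W+P\circ W$.
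\end{proposition}
\begin{proof}
The alleles on an interval are generated by drawing the cuts inside it
and one independent founder for each of its pieces, and then mutating.
Their joint distribution with these cuts does not depend on whether the
interval is cut at its ends. Moreover, given a cut at $t$, the two sides
of $t$ are independent. Splitting the event that the haplotype carries
$x$ according to the first cut inside $x$, if there is one, gives the
first identity. Splitting it according to the last cut gives the second.
\end{proof}

\paragraph{Mutation.}
Let $z$ be a fragment on $I$, and let $f$ be a haplotype or a fragment on
$I$. Write $M(f,z)$ for the probability that independent flips of rate
$\mu$ turn $f[I]$ into $z$. A signed mixture of mutated fragments is
controlled by its values on the unmutated fragments themselves.

\begin{proposition}\label{p:mutation}
Let $F$ be a set of fragments on $I$, and let $\alpha\colon F\to\mathbb{R}$. Then
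\[
\|\alpha\|_1\le\sqrt{|F|}\;e^{3\mu|I|}
\sum_{z\in F}\Bigl|\sum_{x\in F}\alpha(x)M(x,z)\Bigr|.
\]
\end{proposition}
\begin{proof}
The matrix $M$ on $\{0,1\}^I$ is a tensor power of a symmetric $2\times2$
matrix with eigenvalues $1$ and $1-2\mu$. Its least eigenvalue is
$(1-2\mu)^{|I|}$, which is at least $e^{-3\mu|I|}$ because $\mu\le1/4$.
The same lower bound holds for its principal submatrix $M_F$. Thus
$\|\alpha\|_2\le e^{3\mu|I|}\|M_F\alpha\|_2\le e^{3\mu|I|}\|M_F\alpha\|_1$.
Finally, $\|\alpha\|_1\le\sqrt{|F|}\,\|\alpha\|_2$.
\end{proof}

\paragraph{Covers and tests.}
We work with a list of fragments that contains most of what is copied
from the founders.

\begin{definition}[Cover]
A set $\cL$ of fragments is a \emph{$\tau$-cover} if it contains all
prefixes of its members and
\[
\kappa(I)\cdot\Pi\{f: f[I]\notin\cL\}\le\tau
\qquad\text{for every interval } I.
\]
Let $\cL_i$ consist of the members of $\cL$ that start at $i$. The
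\emph{test set} $\cT_i$ consists of the fragments $yaz$ that start at
$i$, where $a$ is a single allele and each of $y$ and $z$ is empty or
belongs to $\cL$.
\end{definition}

The set $\cT_i$ contains $\cL_i$ and is closed under taking prefixes. For
a distribution $V$ on $\cL_i$, let $U(x)$ be the probability that a draw
from $V$ has $x$ as a prefix, equality included. For $x$ starting at $i$,
the probability that a draw from $P_V$ carries $x$ is $U(x)+(VP)(x)$. On
these fragments define the \emph{residual}
\begin{equation}\label{e:residual}
\Delta_V=P-U-VP .
\end{equation}
We write $\|A\|_{\cT_i}=\sum_{x\in\cT_i}|A(x)|$.

\begin{proposition}\label{p:tests}
Let $\cL$ be a $\tau$-cover, and let $0<\beta<1$. Suppose that either
\begin{itemize}
\item[(a)] $P$ has at most $K$ founders and mutation ratio at most
$\lambda$, and $\Gamma\ge\sqrt K\,(em/\beta)^{3\lambda}$; or
\item[(b)] $\mu=0$ and $\Gamma=1$, with $\Pi$ arbitrary.
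\end{itemize}
Then for every $i$ and every distribution $V$ on $\cL_i$,
\[
\|P_i-P_V\|_1\le m\Gamma\,\|\Delta_V\|_{\cT_i}+m^3(\beta+\Gamma\tau).
\]
\end{proposition}
\begin{proof}
Write $\Delta=\Delta_V$, and define $D=\Delta-\Delta\circ W$ on the
fragments that start at $i$.

\smallskip\noindent\emph{Step 1: comparing $D$ with $\Delta$.}
By the first identity of Proposition~\ref{p:renewal},
\[
D+D\circ P=\Delta+\Delta\circ(P-W-W\circ P)=\Delta .
\]
Sum the absolute values over the fragments on $(i,m]$. Since $P$ has mass
one on each interval $(t,m]$, we obtain
\begin{equation}\label{e:up}
\|P_i-P_V\|_1\le\sum_x|D(x)|,
\end{equation}
where $x$ ranges over all fragments that start at $i$. In the other
direction, $\cT_i$ is closed under prefixes, and the values of $W$ on the
fragments starting at any $t\ge1$ sum to at most $m-1$. Hence
\begin{equation}\label{e:down}
\|D\|_{\cT_i}\le m\,\|\Delta\|_{\cT_i}.
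\end{equation}

\smallskip\noindent\emph{Step 2: cancelling the mosaics.}
The second identity of Proposition~\ref{p:renewal} says that
$P-P\circ W=W$. Substituting \eqref{e:residual} in the definition of $D$
therefore gives
\[
D=W-VW-U+U\circ W ,
\]
in which $P$ no longer occurs. Put $c(y)=\rho(y)U(y)-V(y)$, and put
$c(y)=1$ for the empty fragment at $i$. Since $\cL$ is closed under
prefixes, $U$ and $c$ vanish on nonempty fragments outside $\cL$. Thus
\begin{equation}\label{e:sparse}
D(x)=\sum_{x=yw}c(y)W(w)\qquad\text{for } x\notin\cL,
\end{equation}
where now $y$ may be empty and $w$ may not. For nonempty $y$ we have
$|c(y)|\le U(y)$, because both $\rho(y)U(y)$ and $V(y)$ lie in
$[0,U(y)]$. The values of $U$ on each interval sum to at most one. So
\begin{equation}\label{e:c}
\sum_{y\text{ ends before }m}|c(y)|\le m,
\end{equation}
with the empty fragment included.

Call $v$ an \emph{exit} if it starts at $i$ and is not in $\cL$, but all
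its proper prefixes are. Every fragment that starts at $i$ is of exactly
one of three kinds: a member of $\cL_i$, an exit, or $vz$ for a unique
exit $v$ and a nonempty $z$. Fragments of the first two kinds belong to
$\cT_i$. So does $vz$ when $z\in\cL$.

\smallskip\noindent\emph{Step 3: the fragments of the third kind.}
Fix an interval $I=(t,j]$ with $t>i$. In this step $v$ ranges over the
exits that end at $t$, and $z$ over the fragments on $I$. If $u$ is a
fragment on an interval $J$ ending at $t$, then
\[
W(uz)=\kappa(J\cup I)\sum_f\Pi(f)M(f,u)M(f,z),
\]
and $\kappa(J\cup I)\le\kappa(I)$. In \eqref{e:sparse} for $x=vz$, the
only $y$ that contribute are shorter than $v$. It follows that
\[
D(vz)=\sum_f\alpha_v(f)M(f,z),
\]
with coefficients that do not depend on $z$ and satisfy
\[
|\alpha_v(f)|\le\kappa(I)\,\Pi(f)\sum_{v=yu}|c(y)|\,M(f,u).
\]
Here again $y$ may be empty and $u$ may not. For fixed $y$ and $f$, the
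numbers $M(f,u)$ sum to at most one as $v=yu$ varies. By \eqref{e:c},
\begin{equation}\label{e:alpha}
\sum_v|\alpha_v(f)|\le m\,\kappa(I)\,\Pi(f).
\end{equation}

If $\kappa(I)<\beta$, then \eqref{e:alpha} gives
$\sum_{v,z}|D(vz)|\le m\beta$.

Suppose that $\kappa(I)\ge\beta$. Let $F$ be the set of those
restrictions $f[I]$ of founders that belong to $\cL$, and put
\[
\bar\alpha_v(x)=\sum_{f:\,f[I]=x}\alpha_v(f)\quad(x\in F),
\qquad
r_v=\sum_{f:\,f[I]\notin\cL}|\alpha_v(f)| .
\]
By \eqref{e:alpha} and the cover property, $\sum_v r_v\le m\tau$. The
function $z\mapsto D(vz)$ is within $\ell_1$ distance $r_v$ of the
function $G_v(z)=\sum_{x\in F}\bar\alpha_v(x)M(x,z)$. Furthermore,
\[
\|G_v\|_1\le\|\bar\alpha_v\|_1\le\Gamma\sum_{z\in F}|G_v(z)| .
\]
In case (a) the last inequality is Proposition~\ref{p:mutation}, since
$|F|\le K$ and $\mu|I|\le\lambda\ln(em/\beta)$. In case (b) it holds
because $G_v=\bar\alpha_v$ on $F$. Consequently
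\[
\sum_{v,z}|D(vz)|\le\Gamma\sum_v\sum_{z\in F}|D(vz)|+(\Gamma+1)\,m\tau .
\]

\smallskip\noindent\emph{Step 4: summing up.}
The fragments $vz$ on the right of the last inequality belong to $\cT_i$,
and none occurs for two different intervals. There are fewer than $m^2/2$
intervals $I$, and $\Gamma\ge1$. Adding the fragments of the first two
kinds, we get
\[
\sum_x|D(x)|\le\Gamma\,\|D\|_{\cT_i}+m^3(\beta+\Gamma\tau).
\]
The claim follows from \eqref{e:up} and \eqref{e:down}.
\end{proof}

A small residual on the tests is thus sufficient, whatever the mutation
rate within the allowed range. If the rate is nearly zero, a small
residual is also attainable.

\begin{proposition}\label{p:feasible}
Let $\cL$ be a $\tau$-cover with $\tau<1$, and let $\mu\le\tau/2$. Then
for every $i<m$ there is a distribution $V$ on $\cL_i$ with
$\|\Delta_V\|_{\cT_i}\le4m^2\tau$.
\end{proposition}
\begin{proof}
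Let $P^*=\cM(\Pi,\rho,0)$. Let $S$ be the distribution, under $P^*$, of
the fragment from $i$ to the next cut or to $m$. Thus
$S(y)=\rho(y)\kappa(I)\Pi(y)$ for $y$ on $I$, and $P^*_i=P^*_S$. The mass
of $S$ outside $\cL$ is at most $m\tau$. The cover property for the
interval $\{i+1\}$ shows that $\cL_i$ is nonempty. Move the outside mass
to any member of $\cL_i$, and call the result $V$. Then
$\|P^*_i-P^*_V\|_1\le2m\tau$.

Since $\|P-P^*\|_1\le2m\mu\le m\tau$, replacing $P^*$ by $P$ in both terms
gives $\|P_i-P_V\|_1\le4m\tau$. The restriction of $\Delta_V$ to each of
the at most $m$ intervals $(i,j]$ is a marginal of $P_i-P_V$, and the
claim follows.
\end{proof}

\subsection{Algorithms and complexity}

\paragraph{Estimating fragment frequencies.}
Let $P=\cM(\Pi,\rho,\mu)$, and let $\nu\in[0,\mu]$ be a guess for the
mutation rate. Put
\[
P^\nu=\cM(\Pi,\rho,\mu'),\qquad \mu'=\frac{\mu-\nu}{1-2\nu}\le\mu .
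\]
Since $(1-2\mu')(1-2\nu)=1-2\mu$, a draw from $P$ is a draw from $P^\nu$
followed by flips of rate $\nu$. For a fragment $x$ on $I$ and an
individual $\{h^1,h^2\}$, define
\[
Z^\nu_x=\prod_{j\in I}
\frac{\bigl(\mathbf{1}\{h^1[j]=x[j]\}-\nu\bigr)
      \bigl(\mathbf{1}\{h^2[j]=x[j]\}-\nu\bigr)}{(1-2\nu)^2}.
\]
Each factor is symmetric in $h^1[j]$ and $h^2[j]$, so $Z^\nu_x$ is a
function of the genotype. For $\nu=0$ it indicates that the individual is
homozygous for $x$. Let $\bar Z^\nu_x$ be its average over the sample.
Given $\delta>0$, let $\hat P^\nu(x)$ be a multiple of $\delta$ nearest to
$\sqrt{\max(\bar Z^\nu_x,0)}$.

\begin{proposition}\label{p:estimate}
If $\nu\le\mu$ and $e^{4\nu|x|}\le B$, then
$|\hat P^\nu(x)-P^\nu(x)|\le\delta$ except with probability
$2\exp\bigl(-n\delta^4/(32B^2)\bigr)$.
\end{proposition}
\begin{proof}
Condition on the two haplotypes before the flips of rate $\nu$. The
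expectation of $(\mathbf{1}\{h^1[j]=x[j]\}-\nu)/(1-2\nu)$ is one if the
unflipped allele is $x[j]$, and zero otherwise. The flips are independent
and so are the haplotypes, whence $\E Z^\nu_x=P^\nu(x)^2$. Since
$(1-\nu)/(1-2\nu)\le e^{2\nu}$ for $\nu\le1/4$, we have $|Z^\nu_x|\le B$.
By Hoeffding's inequality, $|\bar Z^\nu_x-P^\nu(x)^2|\le\delta^2/4$
except with the stated probability. The square root is then within
$\delta/2$ of $P^\nu(x)$, and rounding adds at most $\delta/2$.
\end{proof}

\paragraph{The learning algorithm.}
Choose, in this order,
\[
\beta=\frac{\eps}{8m^4},\qquad
\Gamma=\bigl\lceil\sqrt K\,(em/\beta)^{3\lambda}\bigr\rceil,\qquad
\tau=\frac{\beta}{\Gamma},\qquad
\eta=\frac{\tau}{2K},
\]
\[
\Lambda=\lceil\lambda\ln(em/\eta)\rceil,\qquad
\theta=\frac{\eta\,8^{-\Lambda}}{3},\qquad
\delta=\frac{\tau\theta^2}{4},\qquad
B=e^{8\Lambda+1}.
\]
Try the multiples $\nu$ of $\tau/4$ in $[0,1/4]$ in \emph{increasing}
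order, as follows.
\begin{enumerate}
\item Let $\cL$ consist of the fragments $x$ such that $\nu|x|\le\Lambda$
and $\hat P^\nu(y)\ge2\theta$ for every prefix $y$ of $x$, including $x$.
Build $\cL$ by extending fragments one allele at a time. Reject the guess
as soon as an interval has more than $1/\theta$ members, or if some
$\cL_i$ is empty.
\item Let $\hat\Delta_V$ be the residual \eqref{e:residual} with
$\hat P^\nu$ in place of $P$. For each $i$, find a distribution $V_i$ on
$\cL_i$ that minimizes $\|\hat\Delta_{V_i}\|_{\cT_i}$. The residual is
affine in $V_i$, so this is a linear program.
\item If all $m$ minima are at most $5m^2\tau$, stop. Return the
segmentation model $(V_i)$ followed by independent flips of rate $\nu$.
Otherwise reject the guess.
\end{enumerate}
If every guess is rejected, return the uniform distribution. The model
returned in step 3 is an HMM whose state at a marker is the fragment of
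$\cL$ being copied there.

\begin{theorem}\label{t:learn}
There is an absolute constant $C$ with the following property. Let $P$ be
a founder mosaic with at most $K$ founders and mutation ratio at most
$\lambda$. Given $K$, $\lambda$, $\eps$ and
\[
n\ge(Km/\eps)^{C(1+\lambda)^2}
\]
genotypes from $P$, the algorithm runs in time polynomial in $n$. With
probability at least $1-\eps$ it returns an HMM $Q$ with
$\|P-Q\|_1\le\eps$.
\end{theorem}
\begin{proof}
The numbers $\Gamma$, $1/\tau$ and $1/\eta$ are at most
$(Km/\eps)^{O(1+\lambda)}$. Hence $1/\theta$, $1/\delta$ and $B$ are at
most $(Km/\eps)^{O((1+\lambda)^2)}$. There are at most $2/\tau$ guesses.
For a guess that passes step 1, each of $y$ and $z$ in a test $yaz$ can
be chosen in at most $m/\theta$ ways, so $|\cT_i|\le2m^2/\theta^2$. This
proves the bound on the running time.

There are fewer than $2^{m+2}$ fragments. For large enough $C$ we have
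$n\ge32B^2\delta^{-4}\ln\bigl(2^{m+4}/(\tau\eps)\bigr)$.
Proposition~\ref{p:estimate} and a union bound then show that, with
probability at least $1-\eps$,
\begin{equation}\label{e:good}
|\hat P^\nu(x)-P^\nu(x)|\le\delta
\quad\text{for all guesses $\nu\le\mu$ and all $x$ with }
\nu|x|\le2\Lambda+\tfrac14 .
\end{equation}
Assume \eqref{e:good}, and fix a guess $\nu\le\mu$. The mosaic $P^\nu$ has
the same founders as $P$, and its mutation ratio is at most $\lambda$.

\smallskip\noindent\emph{The list is a small cover.}
Since $\delta\le\theta$, every $x\in\cL$ has $P^\nu(x)\ge\theta$. So no
interval has more than $1/\theta$ members. Conversely, let $x$ be a
fragment on $I$ with $\kappa(I)\Pi(x)\ge\eta$. Then $\kappa(I)\ge\eta$,
so $\nu|x|\le\mu|x|\le\Lambda$, and
\[
P^\nu(x)\ge\eta\,(1-\mu)^{|x|}\ge\eta\,e^{-2\Lambda}\ge3\theta .
\]
Its prefixes are at least as probable, so $x\in\cL$. On each interval the
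founder fragments outside $\cL$ therefore contribute at most
$K\eta\le\tau$. Thus $\cL$ is a $\tau$-cover, each $\cL_i$ is nonempty,
and the guess passes step 1.

\smallskip\noindent\emph{The objectives are accurate.}
Let $\Delta_V$ be the residual for $P^\nu$. Every test, and every suffix
of a test, satisfies the length bound in \eqref{e:good}. Since $V$ has
mass one, $|\hat\Delta_V(x)-\Delta_V(x)|\le2\delta$ for $x\in\cT_i$.
Hence, for all $V$ at once,
\begin{equation}\label{e:objective}
\bigl|\,\|\hat\Delta_V\|_{\cT_i}-\|\Delta_V\|_{\cT_i}\bigr|
\le2\delta\,|\cT_i|\le m^2\tau .
\end{equation}

\smallskip\noindent\emph{The algorithm stops at a guess $\nu\le\mu$.}
For the largest guess not exceeding $\mu$ we have
$\mu'\le2(\mu-\nu)\le\tau/2$. By Proposition~\ref{p:feasible} for $P^\nu$
and by \eqref{e:objective}, all the minima for this guess are at most
$5m^2\tau$. So the algorithm stops here or earlier.

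\smallskip\noindent\emph{The accepted model is accurate.}
The accepted guess need not be close to $\mu$. But by
\eqref{e:objective} it has $\|\Delta_{V_i}\|_{\cT_i}\le6m^2\tau$ for all
$i$. Proposition~\ref{p:tests}(a) for $P^\nu$ gives
\[
\|P^\nu_i-P^\nu_{V_i}\|_1\le6m^3\Gamma\tau+m^3(\beta+\Gamma\tau)
=8m^3\beta=\eps/m .
\]
By Proposition~\ref{p:hybrid}, the segmentation model is within $\eps$ of
$P^\nu$. Applying flips of rate $\nu$ to both does not increase their
distance, so $\|P-Q\|_1\le\eps$.
\end{proof}

\paragraph{Voting.}
The \emph{haplotyper voting problem} \HVP{} of~\cite{KLLM07} asks, given
$l$ reconstructions of a genotype, for a reconstruction that minimizes
the sum of its distances to them. It is shown there that \HVP{} can be
solved in time $O(lm)$ for $d_S$, by a majority vote on each switch, and
in time $O(2^kklm)$ for $d_{k-H}$, by dynamic programming.
Theorem~\ref{t:learn} supplies voters for which the outcome is nearly
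optimal.

\begin{theorem}\label{t:vote}
There is an absolute constant $C$ with the following property. Let $d$ be
a distance with values in $[0,m^2]$, and let
$n\ge(Km/\eps)^{C(1+\lambda)^2}$. There are haplotypers $A$ and $A'$ such
that the following hold for every founder mosaic $P$ with at most $K$
founders and mutation ratio at most $\lambda$.
\begin{enumerate}
\item $\err_d(A,P)\le\opt_d(P)+\eps$. Apart from solving one instance of
\HVP{} of polynomial size per individual, $A$ runs in time polynomial in
$n$. In particular, it runs in polynomial time for $d=d_S$, and for
$d=d_{k-H}$ with $k=O(\log m)$.
\item $A'$ runs in time polynomial in $n$. If $d$ is symmetric and
satisfies the triangle inequality, as $d_H$ and every $d_{k-H}$ do, then
$\err_d(A',P)\le2\opt_d(P)+\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Divide $d$ by $m^2$, and put $\eps_0=\eps/(4m^2)$. It suffices to obtain
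the additive term $4\eps_0$. To reconstruct a genotype $g$, apply
Theorem~\ref{t:learn} with accuracy $\eps_0$ to the other $n-1$
genotypes. The output $Q$ is independent of the individual in question.
Draw $l=\lceil m/\eps_0^2\rceil$ independent pairs from $Q\otimes Q$
conditioned on having genotype $g$. This takes polynomial time by the
forward--backward algorithm on pairs of states. The haplotyper $A$
returns a solution of \HVP{} for these pairs, and $A'$ returns the first
pair. If $g$ has probability zero under $Q\otimes Q$, both return any
reconstruction.

Fix $Q$, and suppose first that the individual comes from $Q$. Given $g$,
the voters and the true pair are then independent and identically
distributed. For a reconstruction $\hat h$, let $R(\hat h)$ be its
expected distance to the true pair, and let $\hat R(\hat h)$ be its
average distance to the voters. There are at most $2^m$ reconstructions,
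so Hoeffding's maximal inequality gives
\[
\E\max_{\hat h}\bigl(R(\hat h)-\hat R(\hat h)\bigr)
\le\sqrt{\frac{m\ln2}{2l}}\le\eps_0 .
\]
Also $\E\min\hat R\le\min R$. So the error of $A$ is at most
$\opt_d(Q)+\eps_0$. The error of $A'$ is at most $2\opt_d(Q)$, by the
triangle inequality through a minimizer of $R$.

If $\|P-Q\|_1\le\eps_0$, the total variation distance between
$P\otimes P$ and $Q\otimes Q$ is at most $\eps_0$. The error of any fixed
rule then differs by at most $\eps_0$ between the two populations, and so
does $\opt_d$. This gives the additive term $3\eps_0$ for both $A$ and
$A'$. The event that learning fails adds at most $\eps_0$.
\end{proof}

\paragraph{More general copying models.}
Case (b) of Proposition~\ref{p:tests} puts no restriction on $\Pi$. We
can therefore let $\Pi$ itself be an HMM that occasionally departs from
its most likely path. This allows mutation rates that depend on the
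marker and the founder, as well as state-dependent jumps between
founders. The bound that we obtain is quasi-polynomial.

\begin{theorem}\label{t:general}
Let $P=\cM(\Pi,\rho,0)$, where $\Pi$ is an HMM with at most $K$ states at
each marker. Suppose that for every $j\ge2$ and every state at marker
$j-1$, some pair of a state and an allele at marker $j$ has conditional
probability at least $1-\mu_j$. Put $\mu_1=0$, and suppose that
\[
\sum_{j\in I}\mu_j\le\lambda\ln\frac{em}{\kappa(I)}
\qquad\text{for every interval $I$ with $\kappa(I)>0$.}
\]
Then there are algorithms, given only $K$, $\lambda$, $\eps$ and the
genotypes, for which the conclusions of Theorems~\ref{t:learn}
and~\ref{t:vote} hold whenever $n\ge(Km)^{C(1+\lambda)\log(m/\eps)}$.
Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Put $\tau=\beta=\eps/(8m^4)$,
$r=\lceil(1+\lambda)\log_2(2em/\tau)\rceil$ and $N=(2Km)^{r+1}$. We claim
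that every interval $I$ has a set of at most $N$ fragments whose
complement has $\Pi$-probability $p$ with $\kappa(I)\,p\le\tau/2$. This is
trivial if $\kappa(I)\le\tau/2$.

Otherwise fix a most likely successor pair for each state, and call any
other step a \emph{deviation}. The paths on $I$ with at most $r$
deviations after the first marker emit at most $N$ different fragments.
Given the past, a deviation at $j$ has probability at most $\mu_j$. So the
number $X$ of deviations satisfies
\[
\E\,2^X\le\prod_{j\in I}(1+\mu_j)\le(2em/\tau)^\lambda .
\]
Markov's inequality gives $\Pr(X>r)\le\tau/2$, which proves the claim.

Run the learning algorithm with the single guess $\nu=0$ and with
$\Gamma=1$, $\Lambda=0$ and $\eta=\tau/(2N)$. Define $\theta$, $\delta$
and $B$ from these as before. The proof of Theorem~\ref{t:learn} used the
number of founders in two places. The first was the cover property, which
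now holds because $\tau/2+N\eta=\tau$. The second was
Proposition~\ref{p:tests}(a), which we replace by case (b). The required
sample size is polynomial in $N$, $m$ and $1/\eps$. The proof of
Theorem~\ref{t:vote} applies without change.
\end{proof}

\section{Limits of combining haplotypers}

Among founder mosaics, a close fit to the genotypes certifies a close fit
to the haplotypes. Let $P$ and $P'$ satisfy the assumptions of
Theorem~\ref{t:learn} with $\eps<1/4$ and sample size $n$, and let their
genotype distributions be within total variation $1/(2n)$. Their samples
can be coupled to coincide with probability at least $1/2$. On some sample
the algorithm then succeeds for both, and so $\|P-P'\|_1\le2\eps$.

One might expect the same for all HMMs with few states, since the
genotype distribution always determines the population: the genotype
homozygous for $h$ has probability $P(h)^2$. We show that this
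identification can require exponentially many individuals, even for the
purpose of choosing between two haplotypers. The bound holds regardless
of computation time. It applies to the voting and selection rules
of~\cite{KLLM07}, and to cross-validation on masked
genotypes~\cite{SS06}, since all of these use only the genotypes.

The construction treats the genotype as a sum of two randomized messages.
This view comes from additive randomized encodings in
cryptography~\cite{HIKR23,BEGI25}, and splitting a value into random
shares before the messages are mixed goes back at least
to~\cite{IKOS06}. We give a direct construction that an HMM of constant
size can generate.

\begin{theorem}\label{t:lower}
Let $0<\gamma\le1/20$, and let $m$ be sufficiently large in terms of
$\gamma$. There are populations $P^{(0)}$ and $P^{(1)}$, each an HMM with
at most $16$ states at each marker, and linear-time haplotypers $A_0$ and
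$A_1$, with the following properties.
\begin{enumerate}
\item $\err_{d_S}(A_\sigma,P^{(\sigma)})\le\gamma m$ for $\sigma=0,1$.
\item If $n\le e^{\gamma m/200}$, then every haplotyper $A$ has
$\err_{d_S}(A,P^{(\sigma)})\ge m/9$ for some $\sigma\in\{0,1\}$. The
haplotyper $A$ may depend on both models and on $A_0$ and $A_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=\lfloor\gamma m/6\rfloor$ and $r=m-6s$.

\smallskip\noindent\emph{The populations.}
To generate a haplotype of $P^{(\sigma)}$, draw fair bits $a$ and $b$, and
write $a,b,a,b,\ldots$ on the first $r$ markers. Draw \emph{shares}
$z_1,\ldots,z_s\in\{0,1\}$ uniformly subject to
\begin{equation}\label{e:parity}
z_1\oplus\cdots\oplus z_s=
\begin{cases}a&\text{if } b=\sigma,\\ 0&\text{if } b\ne\sigma.\end{cases}
\end{equation}
The remaining markers form $s$ blocks of six. For block $q$, draw a fair
bit $u_q$, its \emph{label}. The first two markers of the block hold
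$(u_q,0)$ if $b=0$, and $(0,u_q)$ if $b=1$. The other four are the cells
of a $2\times2$ array. The \emph{line} of the haplotype in this array is
row $u_q$ if $b=0$, and column $u_q$ if $b=1$. Both cells of the line
hold $z_q$. The other two hold fresh fair bits, called \emph{fillers}.

An HMM can generate this with the state $(a,b)$ on the first $r$ markers.
In block $q$ its state consists of $b$, $u_q$, $z_q$ and the required
parity of the remaining shares. Fillers are fair emissions. So $16$
states suffice. A haplotype determines all the random choices. Hence both
populations are uniform on their supports, and both supports have
$4\cdot2^{s-1}\cdot8^s$ elements.

\smallskip\noindent\emph{The baselines.}
We use primes for the second haplotype of an individual. Unless
$a\ne a'$ and $b\ne b'$, all heterozygous markers among the first $r$ are
copies of one bit, and their relative phase is evident. Otherwise, name
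the haplotypes so that $b=0$ and $b'=1$. The first two markers of block
$q$ reveal $u_q$ and $u'_q$. The two lines cross in the cell
$(u_q,u'_q)$, which is heterozygous exactly when $z_q\ne z'_q$. By
\eqref{e:parity}, the parity of the number of heterozygous crossing cells
is the $a$-allele of the haplotype whose $b$-allele is $\sigma$. The
haplotyper $A_\sigma$ uses this to phase the first $r$ markers, and
phases the rest arbitrarily. On $P^{(\sigma)}$ it makes at most
$6s\le\gamma m$ switch errors.

\smallskip\noindent\emph{Good blocks.}
Call a block $q<s$ \emph{good} for an individual if $u_q\ne u'_q$ and all
four cells are heterozygous. Given $a,b,a',b'$, the first $s-1$ blocks are
independent, and their shares are fair bits. Suppose that $u_q\ne u'_q$.
If $b=b'$, the two lines are disjoint, so every cell holds a filler in
one of the haplotypes. If $b\ne b'$, this is true of three cells, and the
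fourth holds the two independent shares. In both cases all four cells are
heterozygous with probability $1/16$. An individual therefore has no good
block with probability $(31/32)^{s-1}$.

\smallskip\noindent\emph{The coupling.}
To \emph{exchange} a marker means to swap its two alleles between the
haplotypes. This preserves the genotype, and at a heterozygous marker it
complements both alleles. Take an ordered pair of haplotypes of $P^{(0)}$
that has a good block, and let $q$ be the first one. We turn it into a
pair of haplotypes of $P^{(1)}$.
\begin{itemize}
\item Suppose that $b=b'$. Changing $\sigma$ changes the parity required
of a haplotype exactly when its $a$-allele is $1$. For each such
haplotype, exchange the two cells of its line in block $q$. This flips
its share and alters only fillers of the other haplotype.
\item Suppose that $b\ne b'$, and let $a_0$ be the $a$-allele of the
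haplotype whose $b$-allele is $0$. Exchange all the odd-numbered markers
among the first $r$, so that the haplotypes trade their $a$-alleles.
Listed by $b$-allele, the parities of their shares are $(a_0,0)$, whereas
$P^{(1)}$ now requires $(0,a_0)$. If $a_0=1$, exchange all four cells of
block $q$. This flips both shares.
\end{itemize}
The map preserves the genotype, the $b$-alleles and the labels, and hence
also $q$. The original $a$-alleles can be read from the image, so the
exchanges can be undone. The map is thus injective. Since the supports
have equal size, it extends to a bijection between all ordered pairs of
the two populations. This couples an individual of $P^{(0)}$ with an
individual of $P^{(1)}$.

Couple all $n$ individuals in this way, and run $A$ on both samples with
the same random bits. Except with probability $n(31/32)^{s-1}$, every
individual has a good block. Then the genotypes coincide, and so do the
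outputs. A given individual has $a\ne a'$ and $b\ne b'$ with probability
$1/4$. When both events occur, its two true pairs differ in all $r-1$
switches among the first $r$ markers, and the common output is wrong on
each of these switches for one of the two pairs. Therefore
\[
\err_{d_S}(A,P^{(0)})+\err_{d_S}(A,P^{(1)})
\ge(r-1)\Bigl(\tfrac14-n\,(31/32)^{s-1}\Bigr).
\]
Here $r\ge0.95\,m$, and
$n(31/32)^{s-1}\le\exp(\gamma m/200-\gamma m/192+1/16)$ tends to zero. As
$0.95/8>1/9$, the larger of the two errors is at least $m/9$ for large
$m$.
\end{proof}

The obstacle is the missing phase. By \eqref{e:parity}, one known
haplotype with $a=1$ reveals $\sigma$. The example also shows that the
condition on the $\mu_j$ in Theorem~\ref{t:general} cannot be dropped,
since $P^{(\sigma)}=\cM(P^{(\sigma)},0,0)$.

\section{Conclusions}

Whether method selection can be avoided depends on the population. For
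randomly mating founder mosaics with bounded mutation ratio, one
polynomial-time haplotyper comes within $\eps$ of the least possible
expected switch error. It counts homozygous fragments, with a correction
for mutation, solves linear programs, and ends with the vote proposed
in~\cite{KLLM07}. For general HMMs with 16 states, no method that uses
subexponentially many genotypes can be guaranteed to approach even the
better of two given haplotypers.

Several questions remain. First, we do not know whether the bound on the
mutation ratio in Theorem~\ref{t:learn} is necessary. The populations of
Theorem~\ref{t:lower} are not presented as mosaics of few founders, so
they do not decide this. Second, unknown marker-specific mutation rates
cost us quasi-polynomial time, and a polynomial algorithm may exist.
Third, the degree of the polynomial is large, partly because the
estimates rest on homozygous stretches and make little use of the other
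genotypes. Finally, the identity $\E Z^\nu_x=P^\nu(x)^2$ depends on random
mating, and structured populations would need a different way to estimate
fragment frequencies.

\end{document}
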